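# Sharp Limits for Symmetric Tensor Rank Detection via Koszul–Young Flattenings

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo and Wein showed that a truncated Koszul–Young flattening has additive rank on a sum of $r$ generic terms $a\otimes a\otimes a$ in dimension $n$ whenever $r\le(2-\frac1{p+1})n-(6p+2)$. We study how far this can be improved. For every linear flattening of symmetric order-3 tensors, the largest rank is at most $2n(n+1)/(n+3)$ times the rank of one generic term. For odd $n\ge3$, the untruncated Koszul–Young flattening attains this ratio. Hence, for odd $n\ge9$, the best lower bound on symmetric border rank that a linear flattening can certify is exactly $2n-3$. We also find the exact range of additivity for the truncated flattening when $n\ge3p+2$, and for the untruncated one when $n\ge2(2p+1)^8$. In the second case the loss $6p+2$ falls below $2$.

## 1 Introduction

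In [LW], Luo and Wein adapted the rank detection theorem of Kothari, Moitra, and Wein [KMW24] to symmetric tensors

$$T=\sum_{\ell=1}^r a_\ell\otimes a_\ell\otimes a_\ell \tag{1}$$

with generic $a_1,\dots,a_r\in\mathbb R^n$. For $p\ge1$ and $q=2p+1$, they take the Koszul–Young flattening $K(T;p)$ of the first $q$ slices of $T$ and keep a submatrix $M(T;p)$. They prove that its rank reveals $r$ when $r\le(2-\frac1{p+1})n-(6p+2)$. The best choice of $p$ gives $2n-\Theta(\sqrt n)$. We ask how much further $M$, $K$, or any other linear flattening can go.

A *linear flattening* is a nonzero linear map $F$ from symmetric $n\times n\times n$ tensors to matrices of any size. Following [GMOW19], define its *potency* $\operatorname{Pot}(F)$ by

$$k(F)=\max_a\operatorname{rank}F(a^{\otimes3}),\qquad \operatorname{Pot}(F)=\frac{\max_T\operatorname{rank}F(T)}{k(F)}.$$

We call $F$ *additive at $r$* if the generic tensor (1) has $\operatorname{rank}F(T)=r\,k(F)$. This forces $r\le\operatorname{Pot}(F)$. The flattening also certifies that any $T$ has symmetric border rank at least $\operatorname{rank}F(T)/k(F)$, so the best bound it can certify is $\lceil\operatorname{Pot}(F)\rceil$. We prove the following.

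- **All linear flattenings.** The potency is at most $\frac{2n(n+1)}{n+3}=2n-4+\frac{12}{n+3}$. For odd $n\ge3$, the matrix $K$ with $q=n$ attains this value. It has exponential size, and its rank determines $r$ in the range $r\le2n-5$ (Theorems 3.1 and 3.2).
- **The untruncated matrix.** For $n\ge2q^8$, $K$ is additive at $r$ if and only if $r\le(2-\frac1{p+1})(n-\frac p{p+2})$. No linear flattening of $q$ slices has potency exceeding this bound by $4$ or more (Theorems 3.1 and 3.3).
- **The truncated matrix.** For $n\ge3p+2$, $M$ is additive at $r$ if and only if $r\le(2-\frac1{p+1})(n-q)$. For $n\ge4p+1$, no linear flattening of the same entries is additive further (Theorem 3.4).

Koszul–Young flattenings are due to Landsberg and Ottaviani [LO13]. The best earlier barrier for symmetric order-3 tensors that we know of is the cactus barrier $\operatorname{Pot}(F)\le2n$ [BR13, Gał17, Buc26]; see also [EGOW18, GMOW19].

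The closest work is by Lovitz [Lov26], who proved the barrier $2n^2/(n+1)$ for non-symmetric tensors and showed that it is attained for odd $n$. His theorem does not cover our setting, where the rank is controlled only on $a^{\otimes3}$ and not on all $a\otimes b\otimes c$. Theorem 3.4(b) adapts his fourth-moment method. Theorem 3.1 uses a different method, based on semistable sheaves. Its sharpness comes from Voisin's theorem on Green's conjecture [Voi05], applied to the cubics associated with canonical curves that were studied in [IR01]. Our use of bundles on curves follows work on the minimal resolution conjecture [FMP03, FL22].

For even $n$, our bounds determine the optimal potency only to within $2$. We do not know whether some flattening is additive up to $2n-O(1)$. As in [KMW24], the barriers do not rule out non-additive rank detection.

## 2 Rank Detection

We work over $\mathbb C$. Generic ranks are decided by the nonvanishing of minors, so they are the same over $\mathbb R$.

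Fix $p\ge1$ with $q=2p+1\le n$. Split $a\in\mathbb C^n$ as $(\hat a,\tilde a)$, where $\hat a\in V:=\mathbb C^q$. The matrix $K=K(T;p)$ has rows $(S,j)$ and columns $(U,j')$, where $S,U\subseteq[q]$, $|S|=p$, $|U|=p+1$, and $j,j'\in[n]$. Its entries are

$$K_{Sj,Uj'}=\sum_{i=1}^q\mathbb 1_{U=S\sqcup\{i\}}\,\sigma(U,i)\,T_{ijj'},\qquad\sigma(U,i)=(-1)^{|\{u\in U:\,u<i\}|}.$$

The matrix $M(T;p)$ of [LW] is the submatrix with $j,j'>q$. On a single term,

$$K(a^{\otimes3};p)=A(\hat a)\otimes aa^\top,\qquad M(a^{\otimes3};p)=A(\hat a)\otimes\tilde a\tilde a^\top,$$

where row $S$ of $A(x)$ is the coordinate vector of $x\wedge e_S$ in $\Lambda:=\bigwedge^{p+1}V$. For $x\ne0$, the row space of $A(x)$ is $E_x:=x\wedge\bigwedge^pV$. Put

$$k=\dim E_x=\binom{2p}p,\qquad D=\dim\Lambda=\frac{q}{p+1}\,k.$$

A *list* in a vector space $B$ is a sequence of pairs $(x_\ell,b_\ell)$ with $0\ne x_\ell\in V$ and $b_\ell\in B$. We call it *free* if the following map is injective:

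$$\Phi:\bigoplus_\ell E_{x_\ell}\to\Lambda\otimes B,\qquad(\eta_\ell)\mapsto\sum_\ell\eta_\ell\otimes b_\ell.$$

Freeness is a Zariski open condition, and it passes to sublists.

**Lemma 2.1.** *For a list of $r$ pairs, the row spaces of the matrices $A(x_\ell)\otimes b_\ell b_\ell^\top$ span a space of dimension $\operatorname{rank}\Phi$, and so do their column spaces. The sum of these matrices has rank $rk$ if and only if the list is free.*

*Proof.* The $\ell$th row space is $E_{x_\ell}\otimes b_\ell$. Relabel each column $U$ by its complement $S'$, with a suitable sign. The entries of $A(x)$ become $x\wedge e_S\wedge e_{S'}\in\bigwedge^qV\cong\mathbb C$. Each term is then symmetric or skew-symmetric, which gives the claim about columns. Finally, ranks add in a sum of matrices exactly when the row spaces are independent and the column spaces are independent. $\square$

Write $u(z)=(1,z,\dots,z^p)\in\mathbb C^{p+1}$. For a basis $v_1,\dots,v_q$ of $V$ and distinct scalars $z_i$, the list

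$$\big(v_i,u(z_i)\big),\qquad i\in[q], \tag{2}$$

is free. Indeed, in the wedge basis $(v_U)$ of $\Lambda$, the map $\Phi$ is a direct sum of Vandermonde matrices $(u(z_i))_{i\in U}$. The proofs in [KMW24, LW] place blocks of this size along a diagonal. The next lemma shows that each block can also be used to modify $\Phi$ on the rest of the list, at no extra cost in dimension.

**Lemma 2.2.** *Take a list of $r$ pairs in $B$, with map $\Phi$. For $j\in[s]$, choose $\ell_j\in[r]$, $w_j\in B$, and $g_j\in GL(V)$ with distinct eigenvalues. Suppose that*

$$\eta\mapsto\Phi(\eta)+\sum_{j=1}^s\big(\textstyle\bigwedge^{p+1}g_j\big)\eta_{\ell_j}\otimes w_j \tag{3}$$

*is injective. Then there is a free list of $r+sq$ pairs in $B\oplus\mathbb C^{s(p+1)}$. Its projection to $B$ consists of the given list and of pairs whose second entries are multiples of the $w_j$.*

*Proof.* Give each $j$ its own copy of $\mathbb C^{p+1}$, and regard $u(z)$ as a vector in that copy. Let $v_i$ and $z_i$ be the eigenvectors and eigenvalues of $g_j$. Add $u(0)$ to $b_{\ell_j}$, and append the pairs

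$$\big(v_i,\ u(z_i)+(-z_i)^{p+1}w_j\big),\qquad i\in[q].$$

Consider a kernel element for the enlarged list. Let $\eta$ be its original components, and let $\zeta_i=\sum_{U\ni i}\zeta_{i,U}v_U$ be its components in block $j$. Write $\eta_{\ell_j}=\sum_U\theta_Uv_U$. Vanishing in the $j$th copy of $\mathbb C^{p+1}$ says that

$$\sum_{i\in U}\zeta_{i,U}f(z_i)=-\theta_Uf(0) \tag{4}$$

for every $U$ and every polynomial $f$ of degree at most $p$. Taking $f(z)=(-z)^{p+1}-\prod_{i\in U}(z_i-z)$ gives

$$\sum_i(-z_i)^{p+1}\zeta_i=\sum_U\theta_U\Big(\prod_{i\in U}z_i\Big)v_U=\big(\textstyle\bigwedge^{p+1}g_j\big)\eta_{\ell_j}.$$

Vanishing in $\Lambda\otimes B$ therefore says that (3) kills $\eta$. So $\eta=0$, and then (4) forces every $\zeta_i=0$. $\square$

For the barrier we need a bound on the sections of a sheaf. Let $X$ be a smooth projective variety. Let $\gamma\neq0$ be a real curve class that is *movable*, meaning nonnegative on effective divisors. The *slope* of a nonzero torsion-free sheaf is $c_1\cdot\gamma$ divided by its rank, and $\mu_{\max}$ is the largest slope of a nonzero subsheaf. The sheaf is *semistable* if these two numbers agree. We use two facts from [GKP16].

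- Every torsion-free sheaf has a unique Harder–Narasimhan filtration. Its successive quotients are torsion-free and semistable, with strictly decreasing slopes.
- If $\mathcal F$ is torsion-free and $\mathcal G$ is locally free, then $\mu_{\max}(\mathcal F\otimes\mathcal G)=\mu_{\max}(\mathcal F)+\mu_{\max}(\mathcal G)$.

The following bound is of Le Potier–Simpson type (see [HL10, Section 3.3]). Its proof is a degree count like the one behind the Plücker formulas.

**Lemma 2.3.** *Suppose $\dim X=n-1$ and the cotangent bundle $\Omega_X$ is semistable of slope $-1$. If $\mathcal F$ is torsion-free and $\mu_{\max}(\mathcal F)\le\mu<2$, then*

$$\dim H^0(\mathcal F)\le\frac{n+1}{2-\mu}\operatorname{rank}\mathcal F.$$

*Proof.* Work on the open set where $\mathcal F$ is locally free. Its complement has codimension at least two, so first Chern classes are unaffected. Let $\mathcal N_0=H^0(\mathcal F)\otimes\mathcal O$. For $j\ge1$, let $\mathcal N_j$ be the kernel of the evaluation map from $\mathcal N_0$ to the bundle of $(j-1)$-jets of $\mathcal F$. A nonzero section vanishes to finite order at each point, so $\mathcal N_j=0$ for large $j$.

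The exact sequence of jet bundles embeds $\mathcal N_j/\mathcal N_{j+1}$ in $\mathcal F\otimes\operatorname{Sym}^j\Omega_X$. The latter is a summand of $\mathcal F\otimes\Omega_X^{\otimes j}$, so it has $\mu_{\max}\le\mu-j$. Let $d_j$ be the rank of $\mathcal N_j/\mathcal N_{j+1}$. Since $\mathcal N_0$ is trivial,

$$0=\sum_jc_1(\mathcal N_j/\mathcal N_{j+1})\cdot\gamma\le\sum_j(\mu-j)d_j.$$

We have $\sum_jd_j=\dim H^0(\mathcal F)$, $d_0\le\operatorname{rank}\mathcal F$, and $d_1\le(n-1)\operatorname{rank}\mathcal F$. Hence

$$(2-\mu)\dim H^0(\mathcal F)\le\sum_j(2-j)d_j\le2d_0+d_1\le(n+1)\operatorname{rank}\mathcal F.\qquad\square$$

## 3 Main results

In the first theorem, $q$ need not be odd.

**Theorem 3.1** (Barrier for Symmetric Flattenings)**.** *Let $2\le q\le n$. If a linear flattening $F$ depends only on the entries $T_{ijj'}$ with $i\le q$, then*

$$\operatorname{Pot}(F)\le\frac{2q(n+1)}{q+1+\frac2{n-q+1}}.$$

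*In particular, every linear flattening satisfies $\operatorname{Pot}(F)\le\frac{2n(n+1)}{n+3}$.*

Thus no linear flattening certifies symmetric border rank above $2n-3$ when $n\ge9$, and none is additive beyond $2n-4$ when $n\ge10$. The idea is to view the column space of $F(a^{\otimes3})$ as a sheaf and split it by slope. The split produces a large zero block shared by all the matrices $F(T)$.

*Proof.* Put $m=n-q$ and

$$X=\{([x],[a])\in\mathbb P^{q-1}\times\mathbb P^{n-1}:\hat a\in\mathbb Cx\}.$$

The projection $\pi:X\to\mathbb P^{q-1}$ is the bundle of lines in $\mathcal O(-1)\oplus\mathcal O^m$. So $X$ is smooth of dimension $n-1$. Let $h$ and $H$ be the hyperplane classes of the two factors. The connected group $G\subseteq GL_n$ preserving the subspace $\{\hat a=0\}$ acts on $X$ with dense orbit $\{\hat a\ne0\}$.

We first choose a curve class that makes $\Omega_X$ semistable. Let $\gamma_1$ be a line in the section $\{\tilde a=0\}$. If $m>0$, let $\gamma_2$ be a line in a fiber of $\pi$ that meets the dense orbit. Translates of either curve cover the dense orbit, so both classes are movable. Set

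$$\alpha=1-\frac1q,\qquad\beta=1-\frac1{q(m+1)},\qquad\gamma=\alpha\gamma_1+(\beta-\alpha)\gamma_2,$$

where the last term is absent if $m=0$. Then $\gamma$ is movable, $h\cdot\gamma=\alpha$, and $H\cdot\gamma=\beta$.

The tangent bundle of $X$ is an extension of $\pi^*T_{\mathbb P^{q-1}}$ by the relative tangent bundle. These bundles have ranks $q-1$ and $m$, and first Chern classes $qh$ and $(m+1)H-h$. Each has slope $1$ if it is nonzero.

Each is also semistable. Its Harder–Narasimhan filtration is $G$-invariant by uniqueness. The stabilizer of $([e_1],[e_1])$ contains $GL_{q-1}\times GL_m$, which acts irreducibly on the fiber of either bundle, so the filtration is trivial. An extension of semistable bundles of equal slope is semistable. Therefore $\Omega_X$ is semistable of slope $-1$.

Now suppose $F$ takes values in $u\times v$ matrices. Each entry of $F(a^{\otimes3})$ has the form $\sum_{i\le q}a_iQ_i(a)$ with $Q_i$ quadratic. Replace it by $\sum_{i\le q}x_iQ_i(a)$, a section of $\mathcal L=\mathcal O_X(h+2H)$. This defines a map $\mathcal O_X^v\to\mathcal L^{\oplus u}$ that is a nonzero multiple of $F(a^{\otimes3})$ at each point of the dense orbit. Its image $\mathcal E$ is torsion-free of rank $k(F)$.

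Put $\mu=\frac12c_1(\mathcal L)\cdot\gamma=\frac\alpha2+\beta$. Let $\mathcal E_+\subseteq\mathcal E$ be the step of the Harder–Narasimhan filtration that collects all slopes greater than $\mu$. Then $\mathcal E/\mathcal E_+$ has $\mu_{\max}\le\mu$. Dualizing and twisting by $\mathcal L$ sends a slope $s$ to $2\mu-s$, so the same holds for $\mathcal Hom(\mathcal E_+,\mathcal L)$. Either sheaf may be zero.

Define

$$Y=\ker\big(\mathbb C^v\to H^0(\mathcal E/\mathcal E_+)\big),\qquad Y'=\ker\big((\mathbb C^u)^*\to\operatorname{Hom}(\mathcal E_+,\mathcal L)\big).$$

A vector $\xi\in Y$ maps to a section of $\mathcal E_+$, and every $\varphi\in Y'$ kills $\mathcal E_+$. Hence $\varphi F(a^{\otimes3})\xi=0$ for all $a$. Cubes span the symmetric tensors, so $\varphi F(T)\xi=0$ for all $T$. Applying Lemma 2.3 to the two sheaves, whose ranks sum to $k(F)$, gives

$$\operatorname{rank}F(T)\le\operatorname{codim}Y+\operatorname{codim}Y'\le\frac{n+1}{2-\mu}\,k(F).$$

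Finally, $2-\mu=\frac1{2q}\big(q+1+\frac2{m+1}\big)$. $\square$

**Theorem 3.2** (Sharpness in Odd Dimension)**.** *Let $n=q=2p+1\ge3$.*

*(a) The flattening $K(\cdot\,;p)$ has potency exactly $\frac{2n(n+1)}{n+3}$.*

*(b) For the generic tensor (1), the rank of $K(T;p)$ is strictly increasing in $r$ on the range $0\le r\le2n-5$.*

Part (b) detects the rank up to $2n-5$, although we do not show that the rank is additive in this range. For even $n$, discarding one coordinate gives detection up to $2n-7$.

*Proof.* Put $N=n\binom n{p+1}-\binom n{p+2}=\frac{2n(n+1)}{n+3}k$. For a graded algebra $R$ generated by $R_1$, with basis $(z_i)$ of $R_1$, the Koszul differential is

$$\delta(z_U\otimes f)=\sum_{i\in U}\sigma(U,i)\,z_{U\setminus\{i\}}\otimes z_if.$$

The graded Betti number $\beta_{p+1,p+2}(R)$ vanishes exactly when the following complex is exact:

$$0\to\textstyle\bigwedge^{p+2}R_1\to\bigwedge^{p+1}R_1\otimes R_1\to\bigwedge^pR_1\otimes R_2. \tag{5}$$

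Voisin's theorem [Voi05] states that the canonical ring of a general curve of genus $2t+1$ has $\beta_{i,i+1}=0$ for all $i\ge t$. So (5) is exact for general curves of genus $n$ and of genus $n+2$.

(a) Take a general curve of genus $n+2$. Its canonical ring is Gorenstein of Krull dimension two. The quotient $R$ by two general linear forms is Artinian Gorenstein, with Hilbert function $(1,n,n,1)$ and the same Betti numbers. Thus the last map in (5) has rank $N$.

Define $T_{ijj'}=z_iz_jz_{j'}\in R_3\cong\mathbb C$. Multiplication identifies $R_2$ with $R_1^*$, and the matrix of the last map in (5) is then $K(T;p)$. So the potency is at least $N/k$. Theorem 3.1 gives the reverse inequality.

(b) Let $c(r)=\dim\sum_{\ell\le r}E_{a_\ell}\otimes a_\ell$ for generic $a_\ell$. We first show that $c(2n-2)\ge N$.

Let $C\subset\mathbb P^{n-1}$ be a general canonical curve of genus $n$, with canonical bundle $\omega$ and canonical ring $R$. Let $\mathcal Q$ be the dual of the kernel of $R_1\otimes\mathcal O_C\to\omega$. It has rank $2p$ and determinant $\omega$. Farkas, Mustaţă, and Popa [FMP03] proved that $H^0(\bigwedge^i\mathcal Q\otimes\mathcal B)=0$ for a general line bundle $\mathcal B$ of degree $n-2i-1$.

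Let the $a_\ell$ represent a general set $\Gamma$ of $2n-2$ points of $C$. Suppose $\xi\in\bigwedge^{p+1}R_1\otimes R_1$ is killed by every $K(a_\ell^{\otimes3};p)$. Then $\delta\xi$ vanishes on $\Gamma$. Since $\delta^2=0$, it is a section of

$$\textstyle\bigwedge^p\mathcal Q^*\otimes\omega^2(-\Gamma)\cong\bigwedge^p\mathcal Q\otimes\omega(-\Gamma).$$

The line bundle $\omega(-\Gamma)$ is general of degree $0=n-2p-1$, so $\delta\xi=0$. By (5), the common kernel has codimension at least $N$. This proves $c(2n-2)\ge N$.

The function $c$ is concave, because the dimension of a sum of subspaces is submodular. Also $c(r)\le rk$ and $N>(2n-4)k$. For $r\le2n-6$ we obtain

$$\Delta:=c(r+1)-c(r)\ge\frac{N-rk}{2n-2-r}>\frac k2.$$

Let $P$ be the flattening of the first $r$ terms, and $P'$ that of the next term. By Lemma 2.1, adjoining $P'$ enlarges both the row space and the column space of $P$ by at least $\Delta$. Sylvester's inequality, applied to concatenated rank factorizations of $P$ and $P'$, gives

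$$\operatorname{rank}(P+P')\ge2(\operatorname{rank}P+\Delta)-(\operatorname{rank}P+k)>\operatorname{rank}P.\qquad\square$$

We now turn to the regime $p\ll n$ considered in [LW].

**Theorem 3.3** (Exact Threshold without Truncation)**.** *Let $p\ge1$, $q=2p+1$, and $n\ge2q^8$. Then $K(\cdot\,;p)$ is additive at $r$ if and only if*

$$r\le\rho(n):=\Big(2-\frac1{p+1}\Big)\Big(n-\frac p{p+2}\Big).$$

The loss relative to $(2-\frac1{p+1})n$ is less than $2$ for every $p$. By Theorem 3.1, every linear flattening of $q$ slices has potency less than $\frac{2q}{q+1}(n+1)=\rho(n)+\frac{4q}{q+3}$. Some restriction on $n$ appears to be needed: the experiments in [COV17] find that additivity fails for $(p,n,r)=(3,7,11)$, where $\rho(n)=56/5$.

*Proof.* Let $Z$ be the kernel of the wedge product $\Lambda\otimes V\to\bigwedge^{p+2}V$. It has dimension $D(q-\frac p{p+2})$. Every space $E_{\hat a}\otimes a$ lies in $Z\oplus(\Lambda\otimes\mathbb C^{n-q})$, which has dimension $\rho(n)k$. By Lemma 2.1, the condition is necessary.

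For sufficiency, let $r=\lfloor\rho(n)\rfloor$. It is enough to find a free list of $r$ pairs in $\mathbb C^n$ with $\hat b_\ell=\lambda_\ell x_\ell$ for scalars $\lambda_\ell$. Indeed, we can perturb the $\lambda_\ell$ to be nonzero and then take $a_\ell=b_\ell$. We will start from a short list that is not free, and remove its kernel with Lemma 2.2.

Choose $s$ so that $r_0=r-sq$ satisfies $q^2-q<r_0\le q^2$. Put $n_0=n-s(p+1)$ and $m_0=n_0-q$. Then $r_0=\lfloor\rho(n_0)\rfloor$, which gives $q<n_0\le q(p+1)+1$. In particular,

$$1\le m_0\le q^2/2,\qquad s=\frac{n-n_0}{p+1}\ge2q^7.$$

Let $W=\mathbb C^{m_0}$. Take a list of $r_0$ pairs $(x_\ell,(x_\ell,0))$ in $V\oplus W$ in which the $x_\ell$ include all $e_i$ and all $e_i+e_j$ with $i<j$. This is possible because $r_0\ge\binom{q+1}2$.

The tensors $x_\ell\otimes x_\ell$ span $\operatorname{Sym}^2V$. So the image of $\Phi$ is the image of the Koszul map $\bigwedge^pV\otimes\operatorname{Sym}^2V\to\Lambda\otimes V$. This image is $Z$, by exactness of the Koszul complex.

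We add terms as in (3), one at a time, always with $w_j\in W$. Regard the current map $\Psi$ as a map into $Z\oplus(\Lambda\otimes W)$. Its $Z$-component never changes, so $\Lambda\otimes W$ surjects onto $\operatorname{coker}\Psi$. If $\kappa=\dim\ker\Psi$, then the cokernel has dimension $\kappa+\iota$, where

$$\iota=D\Big(n_0-\frac p{p+2}-\frac{r_0(p+1)}q\Big)\ge0.$$

The integer $q(p+2)\iota/D$ is congruent to $-6$ modulo $p+2$. Hence $\iota\ge D/q^2$ unless $p\in\{1,4\}$. In those two cases $D\le2q^2$. So whenever $\kappa\ge1$,

$$\kappa+\iota\ge\frac D{2q^2}. \tag{6}$$

Suppose $\kappa\ge1$. For some $\ell$, the projection $Y\subseteq\Lambda$ of $\ker\Psi$ to the $\ell$th summand has dimension at least $\kappa/r_0$. For some basis vector $w$ of $W$, the map $\Lambda\to\operatorname{coker}\Psi$ given by $\theta\mapsto\theta\otimes w$ has rank at least $(\kappa+\iota)/m_0$. Call its kernel $Y'$.

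Let $P$ and $P'$ be the orthogonal projections onto $Y$ and $(Y')^\perp$. For unitary $g$, the operator $P'(\bigwedge^{p+1}g)P$ is a contraction, so its rank is at least its squared Frobenius norm. The representation $\Lambda$ of the unitary group is irreducible. By Schur's lemma, the Haar average of this squared norm is $\dim Y\cdot\operatorname{codim}Y'/D$. Using (6), some $g$ gives rank at least

$$\frac\kappa{r_0}\cdot\frac{\kappa+\iota}{m_0D}\ge\frac\kappa{q^6}.$$

After a perturbation, we may assume that $g$ has distinct eigenvalues.

The map $\Theta(\eta)=(\bigwedge^{p+1}g)\eta_\ell\otimes w$ therefore induces a map $\bar\Theta:\ker\Psi\to\operatorname{coker}\Psi$ of rank at least $\kappa/q^6$. In bases where $\Psi=\operatorname{diag}(I,0)$, the Schur complement of $\Psi+t\Theta$ is $t\bar\Theta+O(t^2)$. So for small $t\ne0$,

$$\dim\ker(\Psi+t\Theta)\le(1-q^{-6})\kappa.$$

Initially $\kappa\le q^22^{q-1}<e^{2q}$. The map is therefore injective after at most $2q^7\le s$ steps. Take $w_j=0$ in the remaining terms. Lemma 2.2 gives a free list of $r$ pairs in $\mathbb C^n$, each with $\hat b_\ell\in\{0,x_\ell\}$. $\square$

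**Theorem 3.4** (Exact Threshold with Truncation)**.** *Let $p\ge1$, $q=2p+1$, and $m=n-q$.*

*(a) If $n\ge3p+2$, then $M(\cdot\,;p)$ is additive at $r$ if and only if $r\le(2-\frac1{p+1})m$.*

*(b) If $n\ge4p+1$, then every linear flattening that depends only on the entries $T_{ijj'}$ with $i\le q<j,j'$ has potency at most $(2-\frac1{p+1})m$.*

The threshold equals $2n+4-4(p+1)-\frac{n+1}{p+1}$. Its maximum over $p$ is $2n-4\sqrt n+O(1)$. So a loss of order $\sqrt n$ in the additive range cannot be avoided with the matrices of [LW].

*Proof.* (a) The matrix has $Dm$ columns, so the condition is necessary. Let $s=\lfloor pm/(p+1)\rfloor\ge p$ and $r=m+s=\lfloor qm/(p+1)\rfloor$. Since $\hat a$ and $\tilde a$ vary independently, it suffices to find any free list of $r$ pairs in $\mathbb C^m$.

If $s=p$, take the list (2) together with one pair for each of the remaining $m-p-1$ basis vectors.

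If $s>p$, we use an elliptic curve $C$ and the following standard facts [Ati57, HL10].

- Semistable bundles exist on $C$ in every rank and degree. Their duals and exterior powers are semistable.
- A semistable bundle of nonnegative slope has $H^1=0$ after a general twist of degree zero.
- A semistable bundle of slope greater than one is globally generated.

Choose a semistable bundle $\mathcal Q$ of rank $2p$ and degree $2s$. It is globally generated. Since $C$ is a curve, $2p+1$ general sections generate it, giving

$$0\to\mathcal L^{-1}\to V\otimes\mathcal O_C\to\mathcal Q\to0,\qquad\deg\mathcal L=2s.$$

Let $x(z)\in V$ span the fiber of $\mathcal L^{-1}$ at $z\in C$. The spaces $E_{x(z)}$ are the fibers of $\mathcal E=\mathcal L^{-1}\otimes\bigwedge^p\mathcal Q$, which is semistable of slope $-s$. For a general line bundle $\mathcal B$ of degree $m$, consider

$$0\to\textstyle\bigwedge^{p+1}\mathcal Q^*\otimes\mathcal B\to\Lambda^*\otimes\mathcal B\to\mathcal E^*\otimes\mathcal B\to0.$$

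The first bundle has slope $m-s(p+1)/p\ge0$, so its $H^1$ vanishes. For a general set $\Gamma=\{z_1,\dots,z_r\}$, the bundle $\mathcal E^*\otimes\mathcal B(-\Gamma)$ has slope $s+m-r=0$, and its $H^1$ also vanishes. Hence both maps in

$$\Lambda^*\otimes H^0(\mathcal B)\to H^0(\mathcal E^*\otimes\mathcal B)\to\bigoplus_\ell(\mathcal E^*\otimes\mathcal B)|_{z_\ell}$$

are surjective. Let $b_\ell\in H^0(\mathcal B)^*\cong\mathbb C^m$ be evaluation at $z_\ell$. The composite is the transpose of $\Phi$ for the list $(x(z_\ell),b_\ell)$, so this list is free.

(b) We follow the scaling and fourth-moment method of [Lov26]. Write $x=\hat a$, $y=\tilde a$, and

$$F(x,y):=F(a^{\otimes3})=\sum_{i,b,c}x_iy_by_cF_{ibc},\qquad F_{ibc}=F_{icb}.$$

Put $k_0=k(F)$, and let $T_*$ attain the largest rank $N$. By passing to a submatrix, assume that $F(T_*)$ is an invertible $N\times N$ matrix.

Consider all such coefficient tuples with $\sum\|F_{ibc}\|^2\le N$ and $\operatorname{rank}F(x,y)\le k_0$ for all $x,y$. All norms are Frobenius norms. This set is compact, so we may choose a tuple maximizing $|\det F(T_*)|$, and the maximum is positive.

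The matrix $P=\sum F_{ibc}F_{ibc}^*$ is then positive definite, with trace at most $N$. The tuple $(P^{-1/2}F_{ibc})$ lies in the same set, so maximality gives $\det P\ge1$. The arithmetic–geometric mean inequality forces $P=I$. In the same way, $\sum F_{ibc}^*F_{ibc}=I$.

Start with the array $(F_{ibc}^*F_{i'b'c'})$. Leave $d\in\{0,1\}$ pairs of $x$-indices and $e\in\{0,1,2\}$ pairs of $y$-indices free, and contract each remaining index with its primed partner. Let $\alpha_{de}$ be the squared norm of the result. Define $\alpha'_{de}$ in the same way from $(F_{ibc}F_{i'b'c'}^*)$.

Cyclicity of the trace gives $\alpha'_{de}=\alpha_{1-d,2-e}$. In particular, $\alpha_{00}=\alpha_{12}=N$. Put

$$s=\frac{\alpha_{01}+\alpha_{11}}{2N},\qquad t=\frac{\alpha_{02}+\alpha_{10}}{2N}.$$

Let $x$ and $y$ be independent uniform complex unit vectors, and let $R=F(x,y)^*F(x,y)$. Spherical moments are sums over pairings of indices. Among the $24$ pairings of the $y$-indices in $\operatorname{tr}R^2$, there are $4$, $16$, and $4$ with $e=0$, $1$, and $2$. Therefore

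$$\mathbb E\operatorname{tr}R=\frac{2N}{qm(m+1)},\qquad\mathbb E\operatorname{tr}R^2=\frac{8N(1+4s+t)}{q(q+1)\,m(m+1)(m+2)(m+3)}. \tag{7}$$

Let $G$ be an operator on $\operatorname{Sym}^2\mathbb C^m$, with partial trace $G_1$. Its orthogonal projection onto the operators of partial trace zero has squared norm

$$\|G\|^2-\frac4{m+2}\|G_1\|^2+\frac2{(m+1)(m+2)}|\operatorname{tr}G|^2.$$

To check this, split $G$ into that projection, a multiple of the identity, and the compression of $J\otimes I$ with $J$ traceless. The identity has partial trace $\frac{m+1}2I$, and the last piece has partial trace $\frac{m+2}4J$.

Apply this projection in the $y$-indices of both arrays. Add the two squared norms and divide by $2N$. With the $x$-indices contracted, and with them free, the results are respectively

$$\tau_0=t-\frac{4s}{m+2}+\frac2{(m+1)(m+2)},\qquad\tau_1=1-\frac{4s}{m+2}+\frac{2t}{(m+1)(m+2)}.$$

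Contracting the $x$-indices multiplies a squared norm by at most $q$. Our hypothesis says $q\le m+1$, so $\tau_0\le(m+1)\tau_1$. Solving for $s$ and $t$ gives

$$1+4s+t=\frac{(m+2)(m+3)}{m+1}-\frac{m+2}m\big((m+1)\tau_1-\tau_0\big)\le\frac{(m+2)(m+3)}{m+1}.$$

Since $\operatorname{rank}R\le k_0$, Cauchy–Schwarz gives $(\mathbb E\operatorname{tr}R)^2\le k_0\,\mathbb E\operatorname{tr}R^2$. Substituting (7) yields

$$\frac N{k_0}\le\frac{2qm}{q+1}=\Big(2-\frac1{p+1}\Big)m.\qquad\square$$

## References

[Ati57] Michael F. Atiyah. Vector bundles over an elliptic curve. *Proceedings of the London Mathematical Society*, 1957.

[BR13] Alessandra Bernardi and Kristian Ranestad. On the cactus rank of cubic forms. *Journal of Symbolic Computation*, 2013.

[Buc26] Jarosław Buczyński. Cactus barriers. arXiv:2602.11309, 2026.

[COV17] Luca Chiantini, Giorgio Ottaviani, and Nick Vannieuwenhoven. On generic identifiability of symmetric tensors of subgeneric rank. *Transactions of the AMS*, 2017.

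[EGOW18] Klim Efremenko, Ankit Garg, Rafael Oliveira, and Avi Wigderson. Barriers for rank methods in arithmetic complexity. *ITCS*, 2018.

[FL22] Gavril Farkas and Eric Larson. The minimal resolution property for points on general curves. arXiv:2209.11308, 2022.

[FMP03] Gavril Farkas, Mircea Mustaţă, and Mihnea Popa. Divisors on $\mathcal M_{g,g+1}$ and the minimal resolution conjecture for points on canonical curves. *Annales Scientifiques de l'ENS*, 2003.

[Gał17] Maciej Gałązka. Vector bundles give equations of cactus varieties. *Linear Algebra and its Applications*, 2017.

[GKP16] Daniel Greb, Stefan Kebekus, and Thomas Peternell. Movable curves and semistable sheaves. *International Mathematics Research Notices*, 2016.

[GMOW19] Ankit Garg, Visu Makam, Rafael Oliveira, and Avi Wigderson. More barriers for rank methods, via a "numeric to symbolic" transfer. *FOCS*, 2019.

[HL10] Daniel Huybrechts and Manfred Lehn. *The Geometry of Moduli Spaces of Sheaves*. Second edition, Cambridge University Press, 2010.

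[IR01] Atanas Iliev and Kristian Ranestad. Canonical curves and varieties of sums of powers of cubic polynomials. *Journal of Algebra*, 2001.

[KMW24] Pravesh K. Kothari, Ankur Moitra, and Alexander S. Wein. Overcomplete tensor decomposition via Koszul–Young flattenings. arXiv:2411.14344, 2024.

[LO13] J. M. Landsberg and Giorgio Ottaviani. Equations for secant varieties of Veronese and other varieties. *Annali di Matematica Pura ed Applicata*, 2013.

[Lov26] Benjamin Lovitz. Explicit tensors beyond the linear flattening barrier. arXiv:2610.08504, 2026.

[LW] Yu Luo and Alexander S. Wein. Symmetric extension of overcomplete tensor decomposition via Koszul–Young flattenings. Manuscript.

[Voi05] Claire Voisin. Green's canonical syzygy conjecture for generic curves of odd genus. *Compositio Mathematica*, 2005.
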